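\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[1]{\langle #1\rangle}
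\newcommand{\eps}{\varepsilon}

\title{Stochastic optimization over central level sets of quadratic moment maps:\\
a quantitative strict saddle theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth stochastic optimization under quadratic equality constraints whose coefficients are expectations. We assume that the constraints are feasible, grow quadratically, and describe a central level set of a moment map. This class contains the generalized Stiefel manifold, equal-norm tight frames, unital quantum channels and tensors with uniform marginals. Our main theorem bounds the constraint violation at any point by the gradient and the negative curvature of the least-squares penalty. It needs no constraint qualification, and the problem enters only through one size parameter. When the constraint gradients are independent on the feasible set, we deduce that a constraint dissolving penalty has exactly the second-order stationary points of the constrained problem, with a threshold polynomial in the size and conditioning parameters. Without this qualification, and with bounded constraint samples, we find an $\eps$-stationary point of the constrained problem from any initial point with $\mathcal O(\eps^{-4})$ samples. We also obtain a global error bound with a polynomial constant for cubic tensors of order three, and a deterministic method for the approximate one-body quantum marginal problem.
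\end{abstract}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\tag{SOEQ}\label{P}
\begin{aligned}
\min_{x\in\R^n}\quad & f(x):=\E_\xi[f_\xi(x)],\\
\text{s.t.}\quad & c_i(x):=\E_\theta\big[x^\top A_{i,\theta}\,x-b_{i,\theta}\big]=0,\qquad i=1,\dots,m,
\end{aligned}
\end{equation}
where the matrices $A_{i,\theta}$ are symmetric and the distributions of $\xi$ and $\theta$ are accessible through samples. We write $A_i$ and $b_i$ for the mean coefficients, $A(\lambda):=\sum_i\lambda_iA_i$, and $\F:=\{x:c(x)=0\}$. The commutator of two matrices is $[X,Y]:=XY-YX$.

\begin{assumption}[Blanket assumptions]\label{as:1}
\begin{enumerate}[(1)]
\item For some $\ell\ge1$, the gradient $\nabla f$ is $\ell$-Lipschitz and $\|\nabla f(0)\|\le\ell$.
\item There is a matrix $M\succeq I$ for which $B(\lambda):=M^{-1/2}A(\lambda)M^{-1/2}$ has the following property. For all $\lambda,\lambda',\lambda''\in\R^m$ there is $\mu\in\R^m$ with
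\begin{equation}\label{eq:lie}
\big[[B(\lambda),B(\lambda')],B(\lambda'')\big]=B(\mu),\qquad \ip{b,\mu}=0.
\end{equation}
\item The set $\F$ is nonempty, $\|A(\lambda)\|_2\le\|\lambda\|$ for all $\lambda$, and for some $\rho\ge1$,
\begin{equation}\label{eq:growth}
x^\top Mx\le\rho^2(1+\|c(x)\|)\qquad\text{for all }x\in\R^n .
\end{equation}
\end{enumerate}
\end{assumption}

The first identity in \eqref{eq:lie} says that the quadratic part of $c$ is the moment map of a real reductive group. The second says that the level $b$ is central. Both survive invertible linear changes of the variables and of the equations. The bound on $\|A(\lambda)\|_2$ only fixes the scale of $c$. Our algorithms use neither $M$ nor the group.

\begin{example}[Mode-wise whitening]\label{ex:1}
Let $\theta\in\R^q$ have second moment $\Sigma\succ0$. The variable $x=(X_1,\dots,X_q)$ consists of tensors of format $d_1\times\dots\times d_N$, and it produces the feature $Y=\sum_l\theta_lX_l$. The $j$-th marginal of $Y$ is $R_j(Y):=Y_{(j)}Y_{(j)}^\top$, where $Y_{(j)}$ is the unfolding along mode $j$. Consider
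\[
\E[R_j(Y)]=I_{d_j}/d_j,\qquad j=1,\dots,N.
\]
A multiplier is a tuple $(S_1,\dots,S_N)$ of symmetric matrices, and $A(\lambda)$ is the Kronecker product of $\Sigma$ with their Kronecker sum. Take $M=\Sigma\otimes I/\sigma_{\min}(\Sigma)$. Double commutators are then computed mode by mode and are traceless, which gives \eqref{eq:lie}. If the system is feasible, part (3) holds after scaling, because $x^\top Mx$ is a multiple of $\tr\E[R_1(Y)]$. One may also impose only the diagonal of some marginals.

For $N=1$ this is the expectation-formulated generalized Stiefel manifold of \cite{JXL,Vary}. The case $N=2$ contains equal-norm tight frames and unital quantum channels. For $q=1$ and $N\ge3$ we obtain tensors with uniform marginals. When $N\ge2$, the set $\F$ can have singular points.
\end{example}

\subsection{Related works}

Constraint dissolving functions are smooth penalties that are exact near a regular feasible set \cite{XLT}. Results that hold far from the feasible set were obtained for the Stiefel manifold in \cite{XL}. Jiang, Xiao and Liu \cite{JXL} treated the expectation-formulated generalized Stiefel manifold. They proved that every infeasible stationary point of a sixth-order penalty is a strict saddle. Assuming bounded iterates, they also reached an $\eps$-stationary point of that penalty with $\mathcal O(\eps^{-4})$ samples. Such a point may be infeasible. Later work treats other orthogonality constraints \cite{JXL2,ZLXT}. Methods for general expectation constraints, such as \cite{Vary,CSWX}, rely on conditions on the constraint Jacobian at the iterates. Some restriction is unavoidable, since feasibility of quadratic systems is NP-hard.

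For complex representations, the work of Kirwan \cite{Kirwan} and Ness \cite{Ness} shows that the squared norm of a moment map has no spurious local minimizers. Related results for frames appear in \cite{BF,NS}. These results are qualitative. A compactness argument can turn them into a penalty threshold, but it says nothing about the size of that threshold. The quantitative theory of B\"urgisser et al.\ \cite{B18,B19} works inside a single group orbit. It does not accommodate an objective $f$, and it uses randomness to choose a good orbit. Its high-accuracy bounds involve a gap parameter that is exponentially small already for tensors of order three \cite{FR}. Polynomial bounds on the distance to $\F$ are known for frames and operators, where the question is called the Paulsen problem \cite{KLLR,HM}.

\subsection{Motivation}

The analysis in \cite{JXL} tests the gradient and the Hessian along directions $XQ$, which are tangent to the orbit of $X$ under $\mathrm{GL}_p$. It succeeds because the eigenvalues of the constraint matrix can be treated one at a time. This separation fails as soon as two marginals are prescribed, but a group action is still present. We therefore ask whether the group action alone forces a global equivalence with polynomial constants.

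Our answer rests on an alternative. Suppose that $A(\lambda)x$ is small. Either some direction of negative curvature of $A(\lambda)$ is almost orthogonal to all constraint gradients, or the group moves \emph{every} vector into the almost nonnegative eigenspace of $B(\lambda)$. In the first case the penalty can be decreased. In the second case we move a feasible vector into that eigenspace and conclude that $x$ is nearly feasible.

\subsection{Contributions}

Let $\phi:=\frac14\|c\|^2$. Under Assumption \ref{as:1}, Theorem \ref{th:main} shows that for all $x\in\R^n$, $\eps\in[0,1]$ and $\gamma\ge0$,
\begin{equation}\label{eq:head}
\|\nabla\phi(x)\|\le\eps,\quad \nabla^2\phi(x)\succeq-\gamma I
\qquad\Longrightarrow\qquad
\|c(x)\|^2\le\rho^2\big(2\gamma+5\eps^{2/3}\big).
\end{equation}
No dimension, gap parameter or singular value of the Jacobian appears, except through $\rho$. For the tensors of Section \ref{sec:tensor}, $\rho^2=2$ in every dimension. We are not aware of an earlier inequality of this kind for general moment maps. It has the following consequences.

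First, let $f$ be twice continuously differentiable. If the constraint gradients are independent on $\F$, the global equivalence proved in \cite{JXL} for one manifold holds for the whole class, for a constraint dissolving penalty with a polynomial threshold (Theorem \ref{th:exact}). Otherwise an approximate form of it holds (Theorem \ref{th:nocq}).

Second, a parameter-free iteration reaches $\|c\|\le\eps$ from every initial point in $\mathcal O(\eps^{-3})$ steps. If a certain margin is positive, it converges linearly and yields a global error bound, even when $\F$ is singular (Theorem \ref{th:alg} and Corollary \ref{co:eb}).

Third, under the sampling conditions of Assumption \ref{as:samp}, $\mathcal O(\eps^{-4})$ samples give an $\eps$-stationary point of \ref{P} itself. The initial point is arbitrary, and we assume neither bounded iterates nor a constraint qualification (Theorem \ref{th:stoch}).

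\subsection{Organization}

Section \ref{sec:pre} fixes notation and the notions of stationarity. Section \ref{sec:eq} proves \eqref{eq:head} and the equivalence theorems. Section \ref{sec:alg} contains the algorithms. Section \ref{sec:app} treats two problems on tensors, and the last section lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We use $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the operator norm and $\|\cdot\|_1$ for the trace norm. The letter $C$ denotes absolute constants. Let $J(x)\in\R^{m\times n}$ have rows $(A_ix)^\top$. Then
\begin{equation}\label{eq:J}
J(x)^\top\lambda=A(\lambda)x,\qquad \|J(x)\|_2\le\|x\|,\qquad c(x+w)=c(x)+2J(x)w+J(w)w .
\end{equation}
We omit the argument $x$ of $c$ and $J$ when it is clear.

Let $\fp:=\{B(\lambda):\lambda\in\R^m\}$, let $\fk$ be the span of the commutators of elements of $\fp$, and put $\fg:=\fk\oplus\fp$. The elements of $\fk$ are skew-symmetric. By \eqref{eq:lie} and the Jacobi identity, $\fg$ is a Lie algebra closed under transposition. Its derived algebra is $\fs:=\fk+[\fk,\fp]$. A subscript $\C$ denotes complexification, and $(\ad H)X:=[H,X]$. We use three standard facts \cite{Borel,Knapp}.
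\begin{enumerate}[(F1)]
\item The algebra $\fs$ is semisimple, and $\fg$ is the direct sum of $\fs$ and the center of $\fg$.
\item The algebra $\fs_\C$ is the Lie algebra of a connected algebraic group $G\subset\mathrm{GL}_n(\C)$. The unitary matrices in $G$ form a maximal compact subgroup $U$.
\item Let $H\in\fs_\C$ be such that $\ad H$ is diagonalizable with real eigenvalues. The sum of its eigenspaces with nonnegative eigenvalues is the Lie algebra of a connected parabolic subgroup $P\subset G$. The variety $G/P$ is projective, and $G=UP$.
\end{enumerate}

\subsection{Optimality conditions}

\begin{definition}
Let $\eps\ge0$. A point $x$ is an $\eps$-first-order stationary point of \ref{P} if, for some $\lambda\in\R^m$,
\[
\|c(x)\|\le\eps,\qquad\|\nabla f(x)+A(\lambda)x\|\le\eps .
\]
It is $\eps$-second-order stationary if, for the same $\lambda$, we also have $v^\top(\nabla^2f(x)+A(\lambda))v\ge-\eps\|v\|^2$ for all $v\in\ker J(x)$.
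\end{definition}

\begin{definition}
A point $x$ is $\eps$-first-order stationary for a function $h$ if $\|\nabla h(x)\|\le\eps$. It is $\eps$-second-order stationary if also $\nabla^2h(x)\succeq-\eps I$. It is a strict saddle if $\nabla h(x)=0$ and $\nabla^2h(x)$ has a negative eigenvalue.
\end{definition}

In both definitions we drop the prefix when $\eps=0$.

\section{Equivalence}\label{sec:eq}

Section \ref{sec:basic} proves the two halves of the alternative described above, and Section \ref{sec:land} combines them. Sections \ref{sec:approx} and \ref{sec:exact} add the objective.

\subsection{Basic properties of the constraints}\label{sec:basic}

For $\lambda\in\R^m$ and $t\ge0$, let $W_t$ be the span of the eigenvectors of $B(\lambda)$ with eigenvalues at least $-t$. Define
\begin{equation}\label{eq:tau}
\tau(\lambda):=\min\{t\ge0:\ \fg z+W_t=\R^n\text{ for some }z\in W_t\}.
\end{equation}
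The minimum exists, because $W_t$ is a right-continuous step function of $t$ that equals $\R^n$ at $t=\|B(\lambda)\|_2$. Thus $\tau(\lambda)\le\|B(\lambda)\|_2\le\|\lambda\|$. The function $\tau$ is positively homogeneous. Approximate second-order conditions bound it from above.

\begin{lemma}\label{le:upper}
Suppose Assumption \ref{as:1} holds. Let $x\in\R^n$, $\lambda\in\R^m$ and $\alpha,\gamma\ge0$ satisfy $A(\lambda)+\alpha J^\top J\succeq-\gamma I$. Then
\[
\tau(\lambda)\le\gamma+\big(\alpha\|A(\lambda)x\|^2\big)^{1/3}.
\]
\end{lemma}

\begin{proof}
Put $z:=M^{1/2}x$ and $g:=\|A(\lambda)x\|$. Since $M\succeq I$, we have $\|B(\lambda)z\|\le g$. We may assume $\tau(\lambda)>\gamma$. Fix $t$ with $\gamma<t<\tau(\lambda)$, and let $z'$ be the orthogonal projection of $z$ onto $W_t$. The eigenvalues of $B(\lambda)$ on $W_t^\perp$ are less than $-t$, so $\|z-z'\|\le g/t$.

By \eqref{eq:tau} there is a unit vector $v$ orthogonal to $\fg z'+W_t$. Let $w:=M^{-1/2}v$. Then $\|w\|\le1$ and $w^\top A(\lambda)w=v^\top B(\lambda)v<-t$. For every unit vector $\mu\in\R^m$,
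\[
\ip{Jw,\mu}=v^\top B(\mu)z=v^\top B(\mu)(z-z')\le g/t .
\]
Testing the hypothesis with $w$ gives $-\gamma\le-t+\alpha g^2/t^2$. Hence $(t-\gamma)^3\le t^2(t-\gamma)\le\alpha g^2$. Let $t$ increase to $\tau(\lambda)$.
\end{proof}

The next lemma bounds $\tau$ from below. Its first step is the classical collapsing argument \cite{Kempf}, which is used in a similar way to derive inequalities for moment cones in \cite{Ressayre,VW}.

\begin{lemma}\label{le:lower}
Suppose Assumption \ref{as:1} holds. Let $\lambda\in\R^m$, $\bar x\in\F$ and $y:=M^{1/2}\bar x$. There is $u\in U$ with
\[
uy\in(W_{\tau(\lambda)})_\C,\qquad (uy)^*B(\lambda)(uy)=\ip{b,\lambda}.
\]
In particular, $-\ip{b,\lambda}\le\rho^2\tau(\lambda)$.
\end{lemma}

\begin{proof}
Write $B:=B(\lambda)$ and $W:=(W_{\tau(\lambda)})_\C$. The operator $\ad B$ is self-adjoint for the Frobenius inner product. By (F1), it agrees on $\fs$ with $\ad H$, where $H$ is the component of $B$ in $\fs$. Let $P$ be the subgroup given by (F3). If $[B,X]=aX$ and $Bw=ew$, then $BXw=(e+a)Xw$. Hence the Lie algebra of $P$ preserves $W$, and so does $P$.

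It follows that $\{(gP,w):g^{-1}w\in W\}$ is a well-defined Zariski closed subset of $G/P\times\C^n$. Since $G/P$ is projective, its projection $GW$ is Zariski closed in $\C^n$.

Take $z$ as in \eqref{eq:tau} for $t=\tau(\lambda)$. The center of $\fg$ commutes with $B$ and therefore preserves $W$. So $\fs_\C z+W=\C^n$ by (F1). This says that the map $(g,w)\mapsto gw$ from $G\times W$ to $\C^n$ is a submersion at $(I,z)$. Its image $GW$ has nonempty interior and is Zariski closed, so it equals $\C^n$. From $G=UP$ we obtain $UW=\C^n$. Choose $u\in U$ with $uy\in W$.

The linear functional $X\mapsto y^\top Xy$ vanishes on $\fk$ by skew-symmetry. It takes the value $\ip{b,\mu}$ at $B(\mu)$ because $\bar x$ is feasible, so it vanishes on $[\fk,\fp]$ by \eqref{eq:lie}. Hence it vanishes on $\fs_\C$. The central matrix $B-H$ commutes with $G$, so $u^{-1}Bu-B=u^{-1}Hu-H\in\fs_\C$. Therefore
\[
(uy)^*B(uy)=y^\top u^{-1}Bu\,y=y^\top By=\ip{b,\lambda}.
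\]
The left side is at least $-\tau(\lambda)\|y\|^2$, and $\|y\|^2\le\rho^2$ by \eqref{eq:growth}.
\end{proof}

\subsection{The strict saddle inequality}\label{sec:land}

We state the main theorem for an arbitrary smooth function of the residual.

\begin{theorem}\label{th:main}
Suppose Assumption \ref{as:1} holds. Let $\psi:\R^m\to\R$ be twice continuously differentiable, and let $\eps,\gamma\ge0$. Suppose that at $x$ the function $\frac12\psi\circ c$ has gradient norm at most $\eps$ and Hessian at least $-\gamma I$. Then
\begin{equation}\label{eq:main}
\ip{\nabla\psi(c),c}\le\eps\|x\|+\rho^2\Big(\gamma+\big(2\|\nabla^2\psi(c)\|_2\,\eps^2\big)^{1/3}\Big).
\end{equation}
In particular, \eqref{eq:head} holds.
\end{theorem}

\begin{proof}
Put $\lambda:=\nabla\psi(c(x))$. By \eqref{eq:J}, the gradient is $A(\lambda)x$ and the Hessian is $A(\lambda)+2J^\top\nabla^2\psi(c)J$. So Lemma \ref{le:upper} applies with $\alpha=2\|\nabla^2\psi(c)\|_2$. By Lemma \ref{le:lower},
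\[
\ip{\lambda,c}=x^\top A(\lambda)x-\ip{b,\lambda}\le\eps\|x\|+\rho^2\tau(\lambda),
\]
and \eqref{eq:main} follows.

For $\psi=\frac12\|\cdot\|^2$ we have $\frac12\psi\circ c=\phi$, and the left side of \eqref{eq:main} is $\|c\|^2$. By \eqref{eq:growth},
\[
\eps\|x\|\le\eps\rho\big(1+\tfrac12\|c\|\big)\le\eps\rho+\tfrac18\eps^2\rho^2+\tfrac12\|c\|^2 .
\]
For $\eps\le1$ this gives $\frac12\|c\|^2\le\rho^2\big(\gamma+(2^{1/3}+\frac98)\eps^{2/3}\big)$, which implies \eqref{eq:head}.
\end{proof}

\begin{remark}
The sixth-order term of \cite{JXL} corresponds to $\psi=\frac13\tr(V^3-3V)$, where $V=I+c\succeq0$ is the constraint matrix. The left side of \eqref{eq:main} is then $\ip{V^2-I,V-I}\ge\|V-I\|^2$.

The condition $\ip{b,\mu}=0$ in \eqref{eq:lie} cannot be dropped. For $c(x)=(x_1^2-1,\,x_2^2-1,\,a(x_1x_2-1))$, the matrices $A_i$ span all symmetric matrices, so the first identity in \eqref{eq:lie} can be satisfied. Yet for small $a>0$ the function $\phi$ has an infeasible local minimizer near $(1,-1)$.
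\end{remark}

An objective perturbs the derivatives of $\phi$ by amounts that grow with $\|x\|$. The following form of the theorem allows for this.

\begin{proposition}\label{pr:pert}
Suppose Assumption \ref{as:1} holds. Let $\eps\in(0,1]$ and $\delta:=\eps^3/(42\rho^5)$. If $\|\nabla\phi(x)\|\le\delta(1+\|x\|)$ and $\nabla^2\phi(x)\succeq-\delta(1+\|x\|)I$, then $\|c(x)\|\le\eps$.
\end{proposition}

\begin{proof}
Let $s:=1+\|c\|$, so that $\|x\|\le\rho\sqrt s$ and $1+\|x\|\le2\rho\sqrt s$. By \eqref{eq:main},
\[
\|c\|^2\le2\delta\rho^2s+2\delta\rho^3\sqrt s+\rho^2(8\delta^2\rho^2s)^{1/3}\le6\rho^3\delta^{2/3}s\le\tfrac12\eps^2(1+\|c\|).
\]
Since $\eps\le1$, this forces $\|c\|\le1$, and then $\|c\|^2\le\eps^2$.
\end{proof}

\subsection{Relationships on $\eps$-second-order stationary points}\label{sec:approx}

The first equivalence result holds whether or not $\F$ is a manifold.

\begin{theorem}\label{th:nocq}
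Suppose Assumption \ref{as:1} holds and $f$ is twice continuously differentiable. Let $\eps\in(0,1]$ and $\beta\ge84\ell\rho^5\eps^{-3}$. Then every $\eps$-second-order stationary point of $f+\beta\phi$ in $\R^n$ is an $\eps$-second-order stationary point of \ref{P}.
\end{theorem}

\begin{proof}
We have $\|\nabla f(x)\|\le\ell(1+\|x\|)$, $\|\nabla^2f(x)\|_2\le\ell$ and $\eps\le\ell$. Since $2\ell/\beta\le\eps^3/(42\rho^5)$, Proposition \ref{pr:pert} gives $\|c(x)\|\le\eps$. With $\lambda:=\beta c(x)$, the gradient of $f+\beta\phi$ is $\nabla f+A(\lambda)x$ and its Hessian is $\nabla^2f+A(\lambda)+2\beta J^\top J$. The two remaining conditions follow.
\end{proof}

\subsection{Relationships on exact stationary points}\label{sec:exact}

Exactness for a fixed penalty parameter uses one more assumption, which is in force only in this subsection.

\begin{assumption}[Regularity]\label{as:reg}
The function $f$ is twice continuously differentiable. For some $\sigma\in(0,1]$ we have $J(x)J(x)^\top\succeq\sigma^2I$ whenever $\|c(x)\|\le\sigma$.
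\end{assumption}

The sublevel sets of $\|c\|$ are compact by \eqref{eq:growth}. So such a $\sigma$ exists exactly when the constraint gradients are independent on $\F$.

In Example \ref{ex:1} this holds for $N=1$. It also holds for $N=2$ with coprime $d_1,d_2$, once the redundant trace equation is removed. To see this, change variables so that $\Sigma=I$, and suppose that $S_1X_l+X_lS_2=0$ for all $l$ at a feasible point. The spectral projectors $P$ of $S_1$ at $-a$ and $Q$ of $S_2$ at $a$ satisfy $PX_l=X_lQ$. Summing squared norms gives $\tr P/d_1=\tr Q/d_2$, so $S_1$ and $S_2$ are opposite scalars.

Following the construction in \cite{XLT}, we define
\begin{equation}\tag{CDF}\label{cdf}
h(x):=f(\A(x))+\beta\phi(x),\qquad
\A(x):=x-\tfrac12J^\top\big(JJ^\top+\|c\|^2I\big)^{-1}c .
\end{equation}
Let $\Pi=\Pi(x)$ be the orthogonal projector onto $\ker J(x)$.

\begin{theorem}\label{th:exact}
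There is an absolute constant $C$ such that the following hold under Assumptions \ref{as:1} and \ref{as:reg}, whenever $\beta\ge\ell(2\rho/\sigma)^C$.
\begin{enumerate}[(1)]
\item If $\|c(x)\|>\sigma$, then $\max\{\|\nabla h(x)\|,\,-\lambda_{\min}(\nabla^2h(x))\}>\beta\sigma^3/(84\rho^5)$.
\item If $\|c(x)\|\le\sigma$, then $\|\Pi\nabla f(x)\|+\frac12\beta\sigma\|c(x)\|\le2\|\nabla h(x)\|$.
\item Every first-order stationary point of $h$ is a first-order stationary point of \ref{P} or a strict saddle of $h$. The second-order stationary points of $h$ in $\R^n$ are exactly those of \ref{P}.
\end{enumerate}
\end{theorem}

\begin{proof}
We write $K$ for quantities bounded by an absolute power of $2\rho/\sigma$. Let $\Gamma:=JJ^\top+\|c\|^2I$, $\Delta:=\A(x)-x$ and $s:=1+\|c\|$. The derivatives of orders $0,1,2$ of $J$ and $c$ are bounded by $Ks$, and those of $\Gamma$ by $Ks^2$. Treating the cases $\|c\|\le\sigma$ and $\|c\|>\sigma$ separately gives $\Gamma\succeq\frac14\sigma^2s^2I$. So the derivatives of orders $0,1,2$ of $\Gamma^{-1}$ are bounded by $Ks^{-2}$, and those of $\Delta$ by $K$. Consequently, the gradient and the Hessian of $f\circ\A$ have norm at most $K\ell(1+\|x\|)$ on all of $\R^n$.

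(1) Let $\delta:=\sigma^3/(42\rho^5)$, and take $\beta\ge2K\ell/\delta$. If the maximum is at most $\beta\delta/2$, then $x$ satisfies the hypotheses of Proposition \ref{pr:pert} with $\eps=\sigma$. Hence $\|c\|\le\sigma$.

(2) On the set $\{\|c\|\le\sigma\}$ we have $\|\Delta\|\le K\|c\|$ and $\|\Gamma^{-1}-(JJ^\top)^{-1}\|_2\le K\|c\|^2$. The Jacobian of $c$ is $2J$, so the product rule gives $\|\mathrm D\A-\Pi\|_2\le K\|c\|$. Therefore
\begin{equation}\label{eq:local}
\|\nabla h-\Pi\nabla f-\beta J^\top c\|\le K\ell\|c\|.
\end{equation}
The vectors $\Pi\nabla f$ and $J^\top c$ are orthogonal, and $\|J^\top c\|\ge\sigma\|c\|$. Thus $\|\Pi\nabla f\|+\beta\sigma\|c\|\le2\|\nabla h\|+2K\ell\|c\|$. It suffices to take $\beta\ge4K\ell/\sigma$.

(3) The first claim follows from (1) and (2). These parts also show that a second-order stationary point of $h$ is first-order stationary for \ref{P}. Conversely, $\nabla h$ vanishes at each first-order stationary point $x$ of \ref{P}, by \eqref{eq:local}. It remains to compare the second-order conditions at such a point.

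Its multiplier $\lambda$ is unique and satisfies $\|\lambda\|\le K\ell$. Put
\[
\mathcal L:=f+\tfrac12\ip{\lambda,c},\qquad \varphi:=\beta\phi-\tfrac12\ip{\lambda,c\circ\A},
\]
so that $h=\mathcal L\circ\A+\varphi$. Since $\nabla\mathcal L(x)=0$ and $\mathrm D\A(x)=\Pi$,
\[
\nabla^2h(x)=\Pi\big(\nabla^2f(x)+A(\lambda)\big)\Pi+\nabla^2\varphi(x).
\]
By \eqref{eq:J}, $c\circ\A=\|c\|^2\Gamma^{-1}c+J(\Delta)\Delta$, which has norm at most $K\|c\|^2$ near $x$. For $\beta\ge K\ell$ we get $0\le\varphi\le2\beta\phi$ near $x$, and hence $0\preceq\nabla^2\varphi(x)\preceq4\beta J^\top J$. So $\nabla^2h(x)\succeq0$ if and only if $\nabla^2f(x)+A(\lambda)$ is positive semidefinite on $\ker J$.
\end{proof}

\section{Stochastic optimization algorithm}\label{sec:alg}

We first reach the feasible set from an arbitrary point, and then reduce the objective. No constraint qualification is used in this section.

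\subsection{Restoring feasibility}

Let $\hat A_i$ and $\hat b$ be approximations of $A_i$ and $b$, with $\hat A_i$ symmetric and $\|\hat A(\lambda)\|_2\le\|\lambda\|$. They need not satisfy \eqref{eq:lie}. We define $\hat c$, $\hat J$ and $\hat\phi$ from them, and we measure their error by
\[
\zeta^2:=\sum_i\|\hat A_i-A_i\|^2+\|\hat b-b\|^2 .
\]
Then $\|\hat c(x)-c(x)\|\le\zeta(1+\|x\|^2)$. If $\zeta\le1/(4\rho^2)$, substituting this into \eqref{eq:growth} gives
\begin{equation}\label{eq:hatgrowth}
\|x\|^2\le2\rho^2(1+\|\hat c(x)\|).
\end{equation}
The iteration below adds an eigenvector step to the Levenberg--Marquardt step, with the regularization chosen as in \cite{FY}.

\begin{algo}[Feasibility iteration]\label{al:1}
Given $x$ and $\eps$, repeat the following while $\eta:=\|\hat c(x)\|>\eps$.
\begin{enumerate}
\item Compute $\lambda:=\eta(\hat J\hat J^\top+\eta I)^{-1}\hat c$, $\;w:=-\hat J^\top\lambda/(2\eta)$ and $\delta:=1-\|\lambda\|/\eta$.
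\item Compute the least eigenvalue $\mu$ of $\hat A(\lambda)+2\hat J^\top\hat J$ and a unit eigenvector $v$. Put $\omega:=\max\{0,-\mu\}/\eta$.
\item If $\delta\ge\omega^3/16$, let $x_+:=x+w$. Otherwise let $x_+:=x+w\pm\sqrt{\omega\eta}\,v$, with the sign that gives the smaller $\|\hat c(x_+)\|$. Replace $x$ by $x_+$.
\end{enumerate}
\end{algo}

Both $\delta$ and $\omega$ lie in $[0,1]$. We measure the progress of a step by $e:=\max\{\delta,\omega^3/16\}$, and we write $\eta_+:=\|\hat c(x_+)\|$.

\begin{lemma}\label{le:step}
Every step of Algorithm \ref{al:1} satisfies $\ip{\hat c,\lambda}\ge\|\lambda\|^2$, $\|\hat A(\lambda)x\|^2\le\eta^3\delta$, and
\[
\eta_+\le\big(1-\tfrac34e\big)\eta,\qquad \sqrt e\,\|x_+-x\|\le3\big(\sqrt\eta-\sqrt{\eta_+}\big).
\]
\end{lemma}

\begin{proof}
By construction, $\hat c=\lambda-2\hat Jw$ and $\hat A(\lambda)x=\hat J^\top\lambda=-2\eta w$. Hence $\ip{\hat c,\lambda}=\|\lambda\|^2+4\eta\|w\|^2$ and $\eta^2\ge\|\lambda\|^2+8\eta\|w\|^2$. As $\eta^2-\|\lambda\|^2\le2\eta^2\delta$, we get $\|w\|^2\le\eta\delta/4$. This proves the first two claims.

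Suppose $\delta\ge\omega^3/16$. Then $\hat c(x_+)=\lambda+\hat J(w)w$, so $\eta_+\le(1-\frac34\delta)\eta$. The step has length at most $\frac12\sqrt{\eta\delta}$, while $\sqrt\eta-\sqrt{\eta_+}\ge\frac38\delta\sqrt\eta$. Both remaining claims follow.

Suppose $\delta<\omega^3/16$, and let $s:=\sqrt{\omega\eta}$. Then
\[
\hat c(x+w\pm sv)=\big[\lambda\pm2s\hat Jv+s^2\hat J(v)v\big]+\hat J(w)w\pm2s\hat J(w)v .
\]
Averaged over the two signs, the squared norm of the bracket is at most $\|\lambda\|^2+2s^2\mu+s^4=\|\lambda\|^2-\omega^2\eta^2$. For one of the signs its norm is therefore at most $\|\lambda\|-\frac12\omega^2\eta$. So
\[
\eta_+\le\eta\big(1-\delta-\tfrac12\omega^2+\tfrac14\delta+\sqrt{\omega\delta}\big)\le\eta\big(1-\tfrac14\omega^2\big).
\]
The step has length at most $\frac98\sqrt{\omega\eta}$, while $\sqrt\eta-\sqrt{\eta_+}\ge\frac18\omega^2\sqrt\eta$. Since $e=\omega^3/16$, both claims follow again.
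\end{proof}

The rate improves when the following quantity is positive. We call it the \emph{margin} of the constraints:
\begin{equation}\label{eq:margin}
r:=\inf_{\|\lambda\|=1}\max\{\tau(\lambda),\ip{b,\lambda}\}\in[0,1].
\end{equation}

\begin{theorem}\label{th:alg}
There is an absolute constant $a_0\in(0,1)$ with the following property. Suppose Assumption \ref{as:1} holds and $\eps\in(0,1]$. Suppose that
\begin{equation}\label{eq:zeta}
\zeta\le a_0\eps^2/\rho^4\qquad\text{or}\qquad\zeta\le a_0\min\{\eps/\rho^2,r^3\}.
\end{equation}
Then every step of Algorithm \ref{al:1} has $e\ge a_0t^3/\rho^2$, where $t:=\max\{r,\min\{1,\eta\}/\rho^2\}$. From any initial point, with initial residual $\eta_0$, the algorithm stops after at most
\[
C\min\Big\{\rho^8\big(\eps^{-3}+\log(1+\eta_0)\big),\ \rho^2r^{-3}\log(2+\eta_0/\eps)\Big\}
\]
steps, at a point with $\|c(x)\|\le2\eps$.
\end{theorem}

\begin{proof}
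Take $a_0\le2^{-10}$. Since $\eta>\eps$, either alternative in \eqref{eq:zeta} gives $\zeta\le a_0\eps/\rho^2\le a_0t$ and $\zeta^2\le a_0\eps t^3/\rho^2$. By \eqref{eq:hatgrowth},
\[
\chi:=\zeta^2\|x\|^2/\eta\le4\rho^2\zeta^2/\eps\le4a_0t^3 .
\]
Assume for contradiction that $e<a_0t^3/\rho^2$. Then $\eta/2\le\|\lambda\|\le\eta$.

We first bound $\tau(\lambda)$ from below. Since $t\le1$ and $t\le r+\eta$, we have $\|x\|^2\eta\delta\le2a_0t\eta(1+\eta)\le4a_0(r+\eta)^2$. Lemma \ref{le:step} gives
\[
\ip{b,\lambda}\le x^\top\hat A(\lambda)x-\ip{\hat c,\lambda}+\zeta\eta
\le\eta\Big(2\sqrt{a_0}\,(r+\eta)-\frac\eta4+\zeta\Big)\le\eta\Big(\frac r{16}-\frac\eta8\Big).
\]
The right side is less than $r\|\lambda\|$, so $\tau(\lambda)\ge r\|\lambda\|\ge r\eta/2$ by \eqref{eq:margin}. If $r\le\eta$, Lemma \ref{le:lower} also gives $\tau(\lambda)\ge\eta^2/(16\rho^2)$. If $r>\eta$, then $t=r$. In both cases $\tau(\lambda)\ge t\eta/16$.

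We next bound $\tau(\lambda)$ from above. From $\|\hat J-J\|_2\le\zeta\|x\|$ we get $\hat J^\top\hat J\preceq2J^\top J+2\eta\chi I$. Therefore
\[
A(\lambda)+4J^\top J\succeq-\eta(\omega+\zeta+4\chi)I,\qquad\|A(\lambda)x\|^2\le2\eta^3(\delta+\chi).
\]
Lemma \ref{le:upper} yields
\[
\tau(\lambda)\le\eta\big(\omega+\zeta+4\chi+2(\delta+\chi)^{1/3}\big)\le Ca_0^{1/3}t\eta .
\]
For small $a_0$ the two bounds are incompatible. This proves the estimate on $e$.

Now apply Lemma \ref{le:step}. While $\eta\ge1$, each step multiplies $\eta$ by at most $1-\frac34a_0\rho^{-8}$. While $\eta\le1$, each step increases $\eta^{-3}$ by at least $a_0\rho^{-8}$. In addition, every step multiplies $\eta$ by at most $1-\frac34a_0r^3\rho^{-2}$. The two iteration bounds follow. At termination $\|c(x)\|\le\eps+\zeta(1+4\rho^2)\le2\eps$.
\end{proof}

\begin{corollary}[Global error bound]\label{co:eb}
Suppose Assumption \ref{as:1} holds and $r>0$. Then
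\[
\dist(x,\F)^2\le C\rho^2r^{-3}\|c(x)\|\qquad\text{for all }x\in\R^n.
\]
Algorithm \ref{al:1}, run from $x$ with exact data and $\eps=0$, converges to a point of $\F$ within this distance of $x$.
\end{corollary}

\begin{proof}
With $\zeta=0$, Theorem \ref{th:alg} applies for every positive tolerance. So $e\ge a_0r^3/\rho^2$ at all steps. By Lemma \ref{le:step}, the residuals tend to zero and the step lengths sum to at most $3\rho(a_0r^3)^{-1/2}\|c(x)\|^{1/2}$.
\end{proof}

A single nondegenerate feasible point makes the margin positive, however singular the rest of $\F$ may be.

\begin{proposition}\label{pr:one}
Suppose Assumption \ref{as:1} holds, and let $a>0$. Suppose that $\|B(\lambda)\|_2\ge a\|\lambda\|$ for all $\lambda$, and that some $y\in M^{1/2}\F$ satisfies $\|Xy\|\ge a\|X\|_2$ for all $X\in\fg$. Then $r\ge a^3/(4\rho^2)$.
\end{proposition}

\begin{proof}
Fix a unit vector $\lambda$, and write $B:=B(\lambda)$ and $\tau:=\tau(\lambda)$. Take $u$ from Lemma \ref{le:lower}. We have $u^{-1}Bu=X_1+\mathrm iX_2$ with $X_1,X_2\in\fg$. Since $y$ is real,
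\[
\|Buy\|^2=\|X_1y\|^2+\|X_2y\|^2\ge\tfrac12a^2\|B\|_2^2 .
\]
The matrix $(B+\tau I)(\|B\|_2I-B)$ is positive semidefinite on $(W_\tau)_\C$. Testing it with $uy$ gives
\[
\|Buy\|^2\le(\|B\|_2-\tau)\ip{b,\lambda}+\tau\|B\|_2\rho^2\le2\rho^2\|B\|_2\max\{\tau,\ip{b,\lambda}\}.
\]
Compare the two estimates and use $\|B\|_2\ge a$.
\end{proof}

\subsection{Sample complexity}

We now solve \ref{P} from independent samples.

\begin{assumption}[Sampling]\label{as:samp}
Almost surely, $\|\sum_i\lambda_iA_{i,\theta}\|_2\le\|\lambda\|$ for all $\lambda$. The gradient $\nabla f_\xi(x)$ is an unbiased estimate of $\nabla f(x)$. For some $\nu\ge1$ and all $x$,
\[
\E\Big[\sum_i\|A_{i,\theta}-A_i\|^2+\|b_\theta-b\|^2\Big]\le\nu^2,\qquad
\E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\nu^2(1+\|x\|^2).
\]
\end{assumption}

\begin{algo}[Stochastic method for \ref{P}]\label{al:2}
Given $\eps\in(0,1]$, put $\beta:=\eps^{-2}$ and $T:=\lceil\eps^{-2}\rceil$.
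\begin{enumerate}
\item Form $\hat A_i$ and $\hat b$ by averaging over $\lceil20\nu^2\rho^8a_0^{-2}\eps^{-4}\rceil$ samples of $\theta$.
\item Run Algorithm \ref{al:1} from any point, and call its output $x_0$.
\item For $k=0,\dots,T-1$, let $D_k$ be the average of $\lceil T(1+\|x_k\|^2)\rceil$ stochastic gradients at $x_k$, and let
\[
Q_k(x):=\ip{D_k,x-x_k}+\ell\|x-x_k\|^2+\beta\hat\phi(x).
\]
Find $x_{k+1}$ with $Q_k(x_{k+1})\le Q_k(x_k)$ and $\|\nabla Q_k(x_{k+1})\|\le\eps$.
\item Return one of $x_1,\dots,x_T$, chosen uniformly at random.
\end{enumerate}
\end{algo}

Each $Q_k$ is a known coercive quartic. Gradient descent with a line search finds $x_{k+1}$ in finitely many steps and uses no samples. Step 3 is a mini-batch proximal scheme of a standard kind \cite{GLZ}. The structure of the constraints is needed to justify step 2.

\begin{theorem}\label{th:stoch}
Suppose Assumptions \ref{as:1} and \ref{as:samp} hold. For every initial point, with probability at least $0.9$, Algorithm \ref{al:2} uses $\mathcal O(\eps^{-4})$ samples and returns an $\mathcal O(\eps)$-first-order stationary point of \ref{P}. The implied constants are bounded by absolute polynomials in $\rho$, $\ell$ and $\nu$.
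\end{theorem}

\begin{proof}
By Markov's inequality, $\zeta\le a_0\eps^2/\rho^4$ with probability at least $0.95$. We condition on a sample with this property. By Theorem \ref{th:alg}, step 2 terminates with $\|\hat c(x_0)\|\le\eps$.

Let $\hat h:=f-f(0)+\beta\hat\phi$. We have $|f(x)-f(0)|\le\ell(1+\|x\|^2)$. Together with \eqref{eq:hatgrowth} and $\beta\ge1$, this gives
\[
\hat h(x_0)\le\mathcal O(1),\qquad \hat h(x)\ge\tfrac18\beta\|\hat c(x)\|^2-\mathcal O(1)\quad\text{for all }x.
\]
Put $p_k:=x_{k+1}-x_k$ and $z_k:=D_k-\nabla f(x_k)$, so that $\E\|z_k\|^2\le\nu^2/T$. The two requirements on $x_{k+1}$ and the smoothness of $f$ imply
\[
\hat h(x_{k+1})\le\hat h(x_k)-\tfrac\ell4\|p_k\|^2+\tfrac1\ell\|z_k\|^2,\qquad
\|\nabla\hat h(x_{k+1})\|\le\eps+\|z_k\|+3\ell\|p_k\|.
\]
Summing the first inequality yields $\sum_k\E\|p_k\|^2=\mathcal O(1)$, and $\E\|\hat c(x_k)\|^2=\mathcal O(\eps^2)$ for every $k\le T$. By \eqref{eq:hatgrowth}, the expected number of samples of $\xi$ is $\mathcal O(T^2)$. By the second inequality, the output $x$ satisfies $\E\|\nabla\hat h(x)\|^2=\mathcal O(\eps^2)$.

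Apply Markov's inequality to these three expectations. With probability at least $0.95$, the sample bound holds, and $\|\hat c(x)\|$ and $\|\nabla\hat h(x)\|$ are $\mathcal O(\eps)$. In this event $\|x\|=\mathcal O(1)$, and $\lambda:=\beta\hat c(x)$ has norm $\mathcal O(1/\eps)$. Hence $\|c(x)\|=\mathcal O(\eps)$ and
\[
\|\nabla f(x)+A(\lambda)x\|\le\|\nabla\hat h(x)\|+\zeta\|\lambda\|\|x\|=\mathcal O(\eps).\qedhere
\]
\end{proof}

\section{Applications}\label{sec:app}

In this section the data are exact and $M=I$. We count steps of Algorithm \ref{al:1}, each of which solves one linear system and one symmetric eigenvalue problem. We make no claim about bit complexity.

\subsection{Tensors with uniform marginals}\label{sec:tensor}

Let $x\in\R^{d\times d\times d}$, and let
\[
c(x):=\tfrac12\Big(\|x\|^2-1,\ \big(R_j(x)-\|x\|^2I/d\big)_{j=1,2,3}\Big).
\]
A multiplier is $\lambda=(s,S_1,S_2,S_3)$ with traceless symmetric $S_j$. We have $\ip{b,\lambda}=s/2$ and $B(\lambda)=\frac s2I+B_0$, where $B_0$ is half the Kronecker sum of the $S_j$. The normalized diagonal tensor is feasible, and the constraints satisfy Assumption \ref{as:1} with $\rho^2=2$. The next result is a polynomial bound of Paulsen type, in a setting where the gap parameter of the orbit methods is exponentially small \cite{FR}.

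\begin{corollary}\label{co:tensor}
For $d\ge12$ the margin satisfies $r\ge1/(28d)$. Hence every tensor $x$ satisfies $\dist(x,\F)^2\le Cd^3\|c(x)\|$. Algorithm \ref{al:1} stays within this distance of $x$ and reaches residual $\eps\in(0,1]$ in $Cd^3\log(2+\|c(x)\|/\eps)$ steps.
\end{corollary}

\begin{proof}
We compare the spectra of $B:=B(\lambda)$ and $\ad B$, in the spirit of \cite{BK}. Let $\tau:=\tau(\lambda)$, and take $z\in W_\tau$ with $\fg z+W_\tau=\R^n$. For $t\ge0$, the eigenvectors of $\ad B$ in $\fg$ with eigenvalues at least $-t$ map $z$ into $W_{\tau+t}$. So the number of eigenvalues of $B$ below $-\tau-t$ is at most the number of eigenvalues of $\ad B|_\fg$ below $-t$. Integrating over $t\ge0$ gives
\begin{equation}\label{eq:count}
\tr(-B-\tau I)_+\le\tr(-\ad B|_\fg)_+ ,
\end{equation}
where $(\cdot)_+$ denotes the positive part.

Put $\kappa:=\max\{\tau,s/2\}$ and $a:=\max_j\|S_j\|_1/(2d)$. A uniformly random eigenvalue of $B_0$ is a sum of three independent centered variables. By Jensen's inequality its mean absolute value is at least $a$. As $B_0$ is traceless, the left side of \eqref{eq:count} is at least $d^3(a/2-2\kappa)$.

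The nonzero eigenvalues of $\ad B|_\fg$ are the nonzero differences of two eigenvalues of the same $S_j/2$. So the right side is at most $3d^2a\le d^3a/4$. It follows that $a\le8\kappa$ and $\|S_j\|\le16d\kappa$. Lemma \ref{le:lower} gives $-s/2\le2\tau$, so $|s|\le4\kappa$. Thus $\|\lambda\|^2\le(16+768d^2)\kappa^2\le(28d\kappa)^2$. The remaining claims follow from Theorem \ref{th:alg} and the proof of Corollary \ref{co:eb}.
\end{proof}

\subsection{Marginals with prescribed spectra}

The one-body quantum marginal problem asks for a complex tensor whose marginals have given spectra. The algorithm of \cite{B18} solves it to accuracy $\eps$ with polynomial dependence on $1/\eps$, and it is randomized. Our iteration may start at the origin, so it needs no random choice.

\begin{corollary}\label{co:qmp}
Let $\alpha^1,\dots,\alpha^N\in\R^d$ be nonincreasing probability vectors, and let $\eps\in(0,1]$. Suppose that they are the spectra of the marginals of some tensor in $(\C^d)^{\otimes N}$. Then a deterministic method finds a tensor whose marginal eigenvalues are all within $\eps$ of the prescribed ones. It performs $\mathrm{poly}(N,d,1/\eps)$ steps of Algorithm \ref{al:1} in $\mathcal O(d^N+Nd^3)$ real variables.
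\end{corollary}

\begin{proof}
We make the level central by the chain construction of \cite{CG}. Fix a mode, call its target spectrum $\alpha$, and put $\alpha_{d+1}:=0$. Introduce variables $Z_i\in\C^{(i+1)\times i}$ for $1\le i<d$, and let $Z_0:=0$. Let $V_i:=Z_i^*Z_i$ for $i<d$, and let $V_d$ be the Hermitian marginal of the tensor in this mode. Impose
\begin{equation}\label{eq:chain}
V_i-Z_{i-1}Z_{i-1}^*=(\alpha_i-\alpha_{i+1})I_i,\qquad i=1,\dots,d.
\end{equation}

The spectrum of $Z_{i-1}Z_{i-1}^*$ is that of $V_{i-1}$ with a zero appended. By induction and Weyl's inequality, the eigenvalues of $V_i$ differ from $(\alpha_l-\alpha_{i+1})_{l\le i}$ by at most the sum of the residual norms in \eqref{eq:chain}. Conversely, if $V_d$ has spectrum $\alpha$, successive factorizations for $i=d,\dots,2$ solve \eqref{eq:chain}. So the system formed from all modes is feasible.

Regard this system as a real one. A multiplier consists of Hermitian matrices $S_i$ for each mode. It acts on the tensor by the Kronecker sum of the matrices $S_d$, and on $Z_i$ by $Z_i\mapsto Z_iS_i-S_{i+1}Z_i$. The double commutator of three such operators is the operator of the componentwise double commutators. These are traceless, so \eqref{eq:lie} holds.

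Dividing the equations by $2\sqrt N$ ensures $\|A(\lambda)\|_2\le\|\lambda\|$. The squared norms of the variables are the traces of the $V_i$, so the eigenvalue estimate gives \eqref{eq:growth} with $\rho=\mathrm{poly}(N,d)$. The residual at the origin is also $\mathrm{poly}(N,d)$. Apply Theorem \ref{th:alg} from the origin with tolerance $\eps/(2\sqrt{Nd})$, and use the eigenvalue estimate for $i=d$.
\end{proof}

\section{Conclusion}

We have shown that the benign global landscape found in \cite{JXL} for the generalized Stiefel manifold is shared by every constraint system satisfying Assumption \ref{as:1}, with polynomial constants. The proof compares two bounds on one quantity $\tau(\lambda)$. Second-order conditions bound it from above, and the existence of a feasible point bounds it from below.

Several limitations remain. Exactness for a fixed penalty parameter is proved only under Assumption \ref{as:reg}. Without it, the multipliers in Theorems \ref{th:nocq} and \ref{th:stoch} may grow as $\eps$ decreases. Our algorithms store averaged coefficients and solve linear systems, so they do not have the low memory cost of the method in \cite{JXL}, and we have not tested them numerically. We do not claim that the exponents of $\rho$, $r$ and $d$ are optimal.

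\end{document}
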